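# Markov Blanket Discovery in LWF Chain Graphs without Faithfulness: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies whether Markov blankets in Lauritzen–Wermuth–Frydenberg (LWF) chain graphs can be learned correctly, scalably and from little data without faithfulness, a question raised by Javidian, Valtorta and Jamshidi (2020). We answer it for binary pairwise models with $p$ variables, degree at most $\Delta$ and parameters bounded by $\beta$. The answer changes exactly at $\theta=(\Delta-1)\tanh\beta=1$. If $\theta\le1$, then $O(\log p)$ samples and polynomial time suffice to find, with no false positives, every variable whose conditional mutual information with the target is at least a fixed $\varepsilon$. If $\theta<1$, the time is $O(p^2\log p)$ for all targets together, and the sample size is polynomial in $1/\varepsilon$. If $\theta>1$, every algorithm needs $p^{\Omega(1)}$ samples, even to decide on a single candidate. In that regime, a nearly smallest approximate blanket cannot be found in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when the model is given. Neither Bayesian networks nor Markov networks have such a threshold.

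## 1 INTRODUCTION

Graphical models describe a joint distribution by local pieces. Bayesian networks (BNs) connect the pieces by arrows, and Markov networks (MNs) connect them by undirected edges. *LWF chain graphs* (CGs) allow both kinds of edge and contain both families (Lauritzen and Wermuth, 1989; Frydenberg, 1990).

The *Markov blanket* of a target $T$ is the smallest set of variables that makes all others irrelevant to $T$. It is a basic tool for feature selection and local structure learning. Javidian, Valtorta and Jamshidi (2020) showed that in a faithful LWF CG it consists of the parents, children, neighbors and complex-spouses of $T$. They also showed that grow-shrink algorithms find it in the large sample limit. They closed by asking whether faithfulness can be relaxed while keeping an algorithm correct, scalable and data efficient.

Complex-spouses make this question different from its counterparts for BNs and MNs. In those models, bounded degree implies bounded blankets. In a CG, two parents of one undirected component can be arbitrarily far apart, and a graph of degree three can have blankets of linear size.

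We show that, for binary pairwise models, the answer is governed by the tree uniqueness threshold $\theta=1$ of the Ising model. Our contributions are the following:

(1) We prove that blankets are approximately local when $\theta\le1$, and that they can then be recovered from $O(\log p)$ samples in polynomial time. No faithfulness condition, lower bound on edge weights or knowledge of the ordering is needed (Section 4).

(2) For $\theta<1$ we give a nearly quadratic algorithm that uses $\mathrm{poly}(1/\varepsilon)\log p$ samples. Its grow phase conditions on fewer than $\Delta$ variables and finds approximate blankets in fully polynomial time (Section 4).

(3) For every $\theta>1$ we prove that $p^{\Omega(1)}$ samples are needed to tell a blanket member of constant strength from a variable outside the blanket (Section 5).

(4) For every $\theta>1$ we prove that approximate blankets can require $p^{\Omega(1)}$ variables, and that finding a nearly smallest one is NP-hard under randomized reductions (Section 5).

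## 2 RELATED WORK

**Markov Blanket Recovery under Weaker Assumptions.** Grow-Shrink (Margaritis and Thrun, 1999) and IAMB (Tsamardinos et al., 2003) condition on the whole candidate blanket. Peña et al. (2007) gave one algorithm that is data efficient under faithfulness to a BN, and another that needs only the composition property but is not data efficient. Lee et al. (2026) treat BNs and MNs under a higher-order faithfulness condition and a bound on separator size. The finite-sample bounds of Gao and Aragam (2021) for BNs are exponential in the blanket size.

Information-theoretic approximation of blankets goes back to Koller and Sahami (1996). For unrestricted data, minimum feature selection is NP-hard (Davies and Russell, 1994), and testing independence given many variables is expensive (Canonne et al., 2018). Our lower bounds hold for sparse, fully observed models with bounded parameters.

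**Learning Sparse Markov Networks.** Several simple algorithms fail when correlations are long range (Bento and Montanari, 2009). The problem itself has no threshold: logarithmically many samples and polynomial time suffice for every $\beta$ (Bresler et al., 2013; Bresler, 2015). Lemma 2(a) adapts Bresler's argument for detecting a neighbor.

**Thresholds for Counting and Sampling.** Tree uniqueness governs approximate counting in antiferromagnetic spin systems (Weitz, 2006; Sly, 2010; Sly and Sun, 2014). We use Weitz's recursion, a recursive coupling in the style of Goldberg et al. (2005) and Chen and Feng (2024), and the version of Sly's gadget in Cai et al. (2016). Bogdanov et al. (2008) embedded circuits in MNs with hidden variables. The closest precedent for our Lemma 6 is Risteski and Vuong (2026), who combine weakly coupled gadgets with rejection sampling to show that learning to sample from undirected Ising models is cryptographically hard. These works do not concern Markov blankets. Our lower bounds rest on the parent-dependent normalization of a chain component, which an MN does not have.

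## 3 DEFINITIONS AND CONCEPTS

An *LWF CG* is a graph whose vertex set $V$, with $|V|=p$, can be split into ordered *blocks* so that undirected edges stay inside blocks and arrows point from earlier blocks to later ones. Its *chain components* are the connected components of its undirected part. We write $pa(v)$, $ch(v)$ and $ne(v)$ for parents, children and undirected neighbors, and put $bd(v)=pa(v)\cup ne(v)$ and $adj(v)=bd(v)\cup ch(v)$. A vertex $j$ is a *complex-spouse* of $T$ if there is an induced subgraph $T\to v_1-\cdots-v_r\leftarrow j$. Paths have distinct vertices. Paths and distances ignore directions.

An *Ising model* on an undirected graph is a law on sign vectors proportional to $\exp(\sum h_vx_v+\sum J_{uv}x_ux_v)$, with *fields* $h_v$ and edge *weights* $J_{uv}$. An *Ising CG model* is a law on $\{\pm1\}^V$ of the form
$$
P(x)=\prod_\tau\frac1{Z_\tau(x)}\exp\Big(\sum_{v\in\tau}h_vx_v+\sum_{u-v\text{ in }\tau}J_{uv}x_ux_v+\sum_{u\to v,\ v\in\tau}J_{uv}x_ux_v\Big).\tag{1}
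$$
Here $\tau$ ranges over chain components. The factor $Z_\tau$ normalizes over $x_\tau$ and depends only on the parents of $\tau$. Thus each block is drawn from an Ising model whose fields are shifted by its parents.

Fix $\Delta\ge3$ and $\beta>0$. Let $\mathcal M(\Delta,\beta)$ be the class of these models with all $|adj(v)|\le\Delta$ and all $|h_v|,|J_{uv}|\le\beta$. Put
$$t=\tanh\beta,\qquad \theta=(\Delta-1)t,\qquad B=(2\Delta+1)\beta .$$
The letter $K$ denotes positive constants that depend only on $\Delta$ and $\beta$ and may change between occurrences. Constants in $O(\cdot)$ have the same dependence. Logarithms are natural, and $0<\varepsilon,\delta\le1/2$.

The *strength* of $j$ for $T$ is $\kappa(T,j)=I(X_T;X_j\mid X_{V\setminus\{T,j\}})$. Since $P$ is positive, the unique smallest set that shields $T$ from the remaining variables is
$$\mathbf{Mb}(T)=\{j:\kappa(T,j)>0\}.$$
Every member is adjacent to $T$ or is a complex-spouse of $T$. Under faithfulness the converse also holds (Javidian et al., 2020).

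No finite sample detects arbitrarily weak dependence, so we use two approximate notions.

- An *$\varepsilon$-recovery* is a set $S$ with $\{j:\kappa(T,j)\ge\varepsilon\}\subseteq S\subseteq\mathbf{Mb}(T)$. It equals $\mathbf{Mb}(T)$ if all members have strength at least $\varepsilon$.
- An *$\varepsilon$-blanket* is a set $S\not\ni T$ whose *loss* $H(X_T\mid X_S)-H(X_T\mid X_{V\setminus\{T\}})$ is at most $\varepsilon$. Its least possible size is denoted by $k_\varepsilon(T)$.

Algorithms receive $\Delta,\beta,\varepsilon$ and independent samples of all the variables.

**Example 1.** Faithfulness can fail for every $\beta$. Take zero fields and arrows $u\to v\leftarrow T$ of weight $\beta$. Then $Z_{\{v\}}\propto e^{Jx_ux_T}$ with $J=\frac12\log\cosh2\beta\le\beta$. Adding $u\to T$ with weight $J$ cancels this factor in (1). The parent $u$ is then outside $\mathbf{Mb}(T)$.

## 4 MARKOV BLANKET DISCOVERY UP TO THE THRESHOLD

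We first show that the conditional law of a target is almost determined by a small part of the graph. We then find that part from data.

Take an Ising model, distinct vertices $u_1,\dots,u_d$ and numbers $J_1,\dots,J_d$. Let $Z_\pm$ be the partition function after adding $\pm J_i$ to the field at each $u_i$. Changing the signs one at a time gives
$$\tfrac12\log(Z_+/Z_-)=\sum_i\operatorname{artanh}(m_i\tanh J_i).\tag{2}$$
Here $m_i$ is the mean of $X_{u_i}$ after adding $J_l$ at $u_l$ for $l<i$ and $-J_l$ at $u_l$ for $l>i$.

Define $\lambda_T$ by $\mathbb E[X_T\mid X_{V\setminus\{T\}}]=\tanh\lambda_T(X)$. Apply (2) to the disjoint union of the components that contain children of $T$, with their other parents fixed by $x$. By (1),
$$\lambda_T(x)=h_T+\sum_{u\in adj(T)}J_{Tu}x_u-\sum_{c\in ch(T)}\operatorname{artanh}\big(m_c(x)\tanh J_{Tc}\big).\tag{3}$$
In particular $|\lambda_T|\le B$. Writing $x^j$ for $x$ with coordinate $j$ flipped, we get $P(x^j)\le e^{2B}P(x)$.

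For $C\subseteq V$, let $P^C$ be the model (1) on the subgraph induced by $C$, with the same parameters. Let $\lambda_T^C$ be its version of (3). The *weight of a path* is the product of $\tanh|J_e|$ over its edges. An *exit path* is a path whose last vertex, and no other, lies outside $C$. For $v\in C$, let $w(v,C)$ be the total weight of the exit paths from $v$. If $\theta<1$, those with more than $r$ edges contribute at most
$$\sum_{s>r}\Delta(\Delta-1)^{s-1}t^s\le K\theta^r.\tag{4}$$

**Theorem 1.** *Let $P\in\mathcal M(\Delta,\beta)$, $T\in C$ and $A\subseteq C$.*

*(a) $\|\lambda_T-\lambda_T^C\|_\infty\le Kw(T,C)$.*

*(b) The laws of $X_A$ under $P$ and $P^C$ are within total variation distance $\sum_{v\in A}w(v,C)$.*

*(c) If $\theta\le1$, there is a sequence $\rho_r\to0$, depending only on $\Delta$ and $\beta$, such that $\|\lambda_T-\lambda^C_T\|_\infty\le K\rho_r$ whenever $C$ contains the ball of radius $r+1$ about $T$.*

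**Proof.** We begin with a coupling claim. Suppose two Ising models differ only in the field at $u$, and by at most $2a$. Then they have a coupling in which each vertex $v$ disagrees with probability at most $\tanh a$ times the total weight of the paths from $u$ to $v$. The one-vertex path has weight 1.

To prove the claim, couple the spins at $u$ optimally. They disagree with probability at most $\sup_z\frac12(\tanh(z+2a)-\tanh z)=\tanh a$. If they agree, couple the rest identically. Otherwise, the conditional models on the remaining vertices differ by $2|J_{uu'}|$ in the field at each neighbor $u'$. Change these fields one at a time, apply induction on the number of vertices, and compose the couplings. Disagreement bounds add under composition, which proves the claim. For the same reason, the bounds for several field changes add.

**(a)** Compare (3) for $P$ and $P^C$, listing the children in the same order. An adjacent vertex $u\notin C$ contributes at most $2|J_{Tu}|\le K\tanh|J_{Tu}|$.

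For a child $c\in C$, condition the model that defines $m_c$ on its spins outside $C$. What remains differs from the model that defines $m_c^C$ only by field changes of size at most $|J_e|$, one for each edge $e$ to $V\setminus C$. By the claim, $|m_c-m_c^C|$ is at most twice the weight of the exit paths from $c$ that avoid $T$. The term for $c$ in (3) is Lipschitz in $m_c$ with constant $K\tanh|J_{Tc}|$. Summing proves (a).

**(b)** Generate $X\sim P$ and $X'\sim P^C$ block by block. In each block, first draw the coordinates of $X$ outside $C$. The two laws on the rest of the block are then Ising models with equal weights. Their fields differ by at most $|J_e|$ for each edge from outside $C$, and by $2|J_e|$ for each arrow from a vertex where $X$ and $X'$ already disagree. Apply the claim to these changes.

The resulting bound is linear in the indicators of earlier disagreements. Taking expectations and inducting on blocks bounds $\Pr(X_v\ne X'_v)$ by a sum of weights of distinct walks from $v$ to $V\setminus C$. Each walk visits blocks in decreasing order and repeats no vertex within a block, so it is an exit path. A union bound over $A$ proves (b).

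**(c)** Let $\psi(z)=\operatorname{artanh}(t\tanh z)$. Its derivative $t/(1+(1-t^2)\sinh^2z)$ is even, decreases in $|z|$ and increases in $t$. Hence, for $|J|\le\beta$, changing $z$ by at most $2\rho$ changes $\operatorname{artanh}(\tanh J\tanh z)$ by at most $2\psi(\rho)$. Put $\rho_0=\infty$ and $\rho_{r+1}=(\Delta-1)\psi(\rho_r)$. Since $(\Delta-1)\psi(z)<\theta z\le z$ for $z>0$, we have $\rho_r\to0$.

Consider two Ising models obeying our degree and weight bounds. Suppose they differ only in fields at distance at least $r$ from a vertex $v$ of degree at most $\Delta-1$. Then their values of $\operatorname{artanh}\mathbb EX_v$ differ by at most $2\rho_r$. Indeed, this value is $h_v$ plus the sum (2) for the graph with $v$ deleted. Each neighbor has degree at most $\Delta-1$ in that graph, so induction on $r$ applies.

Every child of $T$ has at most $\Delta-1$ undirected neighbors. Conditioning as in (a) therefore gives $|m_c-m_c^C|\le2\rho_r$, and (3) proves (c). ∎

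For signs with means $a,a'\in[-\tanh B,\tanh B]$, the Kullback–Leibler divergence is at most $(a-a')^2/(1-a'^2)\le e^{2B}(a-a')^2$. Write $f=\tanh\lambda_T$. Then
$$\operatorname{loss}(C\setminus\{T\})\le e^{2B}\|\lambda_T-\lambda_T^C\|_\infty^2,\qquad \kappa(T,j)\le e^{2B}\,\mathbb E\big(f(X)-f(X^j)\big)^2.\tag{5}$$
The first bound holds because the true conditional law given $X_{C\setminus\{T\}}$ minimizes the expected divergence among predictors using those variables. The second holds because $\mathbb E[X_T\mid X_{V\setminus\{T,j\}}]$ lies between $f(X)$ and $f(X^j)$.

### 4.1 The GFS Algorithm for Markov Blanket Discovery in LWF CGs

Let $\mathcal E$ be the event that every coordinate in $S$ equals $+1$. Our test statistic is
$$D(v,j\mid S)=\mathbb E[1_{\mathcal E}]\,\mathbb E[1_{\mathcal E}X_vX_j]-\mathbb E[1_{\mathcal E}X_v]\,\mathbb E[1_{\mathcal E}X_j]=P(\mathcal E)^2\operatorname{Cov}(X_v,X_j\mid\mathcal E).$$
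Let $\widehat D$ be its empirical version.

**Lemma 2.** *There is $c_0=c_0(\Delta,\beta)>0$ with the following properties.*

*(a) If $S\subset bd(v)$ and $u\in bd(v)\setminus S$, then some $j\in bd(v)\setminus S$ has $|D(v,j\mid S)|\ge3c_0(J_{uv}/\beta)^2$.*

*(b) If $\theta<1$, $|S|<\Delta$, and $j$ is at distance $d$ from $S\cup\{v\}$, then $|D(v,j\mid S)|\le K\theta^{d/2}$.*

**Proof.** (a) Put $L=\sum_{j\in bd(v)\setminus S}J_{jv}X_j$. Summing out the later blocks in (1) shows that, on $\mathcal E$, we have $\mathbb E[X_v\mid X_{bd(v)}]=\tanh(a+L)$ for a constant $a$. The slope of $\tanh$ on $[-B,B]$ is at least $e^{-2B}$. So is the variance of $X_u$ given all other coordinates. Therefore
$$\operatorname{Cov}(X_v,L\mid\mathcal E)\ge e^{-2B}\operatorname{Var}(L\mid\mathcal E)\ge e^{-4B}J_{uv}^2 .$$
The result follows from $\sum_j|J_{jv}|\le\Delta\beta$ and $P(\mathcal E)\ge(1+e^{2B})^{-\Delta}$.

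(b) We may assume $2\le d<\infty$. Let $C$ consist of the vertices within distance $\lfloor d/2\rfloor-1$ of $S\cup\{v,j\}$. In the induced graph, $j$ is disconnected from $S\cup\{v\}$, so $D$ vanishes under $P^C$. Apply Theorem 1(b) and (4). ∎

Set $\alpha=e^{-2B}\sqrt\varepsilon/15$ and $R=\lceil K\log(1/\alpha)\rceil$ with $K$ sufficiently large. A *grid model on $C$* is a member of $\mathcal M(\Delta,\beta)$ with vertex set $C$ whose parameters are integer multiples of $\alpha/(4(\Delta+1)|C|)$.

> **Algorithm 1: GFS (Grow, Fit, Shrink)**
>
> **Input:** samples from $P$ and an accuracy $\varepsilon$. **Output:** an $\varepsilon$-recovery for each $T$.
>
> **Phase 1: Grow**
>
> 1. For each $v\in V$ and $\ell=1,\dots,R$, start with the family $\{\varnothing\}$ and perform step 2.
> 2. Process each set $S$ of the family with $|S|<\Delta$ once. For every $j\notin S\cup\{v\}$ with $|\widehat D(v,j\mid S)|\ge2c_04^{-\ell}$, add $S\cup\{j\}$ to the family and join $v$ and $j$ by a *link* of length $\ell$.
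> 3. Let $C(T)$ be the set of vertices within total link length $R$ of $T$.
>
> **Phase 2: Fit**
>
> 4. Among the functions $\tanh\lambda_T$ of grid models on $C(T)$, choose $\hat f$ to minimize the empirical mean of $(X_T-\hat f(X))^2$.
>
> **Phase 3: Shrink**
>
> 5. Return those $j$ for which the empirical root mean square of $\hat f(X)-\hat f(X^j)$ exceeds $5e^B\alpha$.

**GFS Description:** Phase 1 does not try to identify the graph. It creates a short link for every strong edge, and it may create other links, but only between nearby vertices. Phase 2 estimates the conditional law of $T$ within a parametric family, which avoids a contingency table over $C(T)$. Phase 3 removes false positives, including variables whose effects cancel as in Example 1.

**Lemma 3.** *Let $\theta$ be arbitrary, let $1\le k\le p$, and take $n\ge K\alpha^{-4}(k\log(p/\alpha)+\log(1/\delta))$ samples. With probability at least $1-\delta/2$, the following holds for every $T$ and every family of vertex sets that contain $T$ and have size at most $k$. If Phase 2 minimizes over grid models on these sets, and one set $C$ of the family has $\|\lambda_T-\lambda^C_T\|_\infty\le\alpha/2$, then Phase 3 returns an $\varepsilon$-recovery.*

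**Proof.** There are $\exp(O(k\log(p/\alpha)))$ grid models on subsets of size at most $k$. By Hoeffding's inequality, all empirical mean squares in steps 4 and 5 are within $\alpha^2$ of their expectations, simultaneously for all these models and all $T,j$.

Changing one parameter by $a$ changes $\log P(x)$, and hence $\lambda_T$, by at most $2|a|$. Rounding the parameters of $P^C$ toward zero therefore gives a candidate $g$ with $\|g-f\|_\infty\le\alpha$. For any candidate $g$,
$$\mathbb E(X_T-g)^2=\mathbb E(X_T-f)^2+\|g-f\|_2^2,$$
where the norm is that of $L^2(P)$. Hence $\|\hat f-f\|_2\le2\alpha$.

Since $P(x^j)\le e^{2B}P(x)$, the statistic in step 5 differs from $\|f(X)-f(X^j)\|_2$ by at most $\alpha+2\alpha(1+e^B)\le5e^B\alpha$. This norm is zero if $j\notin\mathbf{Mb}(T)$. By (5), it is at least $15e^B\alpha$ if $\kappa(T,j)\ge\varepsilon$. ∎

**Theorem 4.** *Let $P\in\mathcal M(\Delta,\beta)$. Each algorithmic guarantee below holds for all targets together, with probability at least $1-\delta$.*

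*(a) If $\theta<1$, GFS returns $\varepsilon$-recoveries from $\varepsilon^{-K}\log(p/\delta)$ samples. Phase 1 takes time $\varepsilon^{-K}p^2\log(p/\delta)$, and each $C(T)\setminus\{T\}$ is an $\varepsilon$-blanket of size at most $\varepsilon^{-K}$. The other phases take time $\exp(\varepsilon^{-K})\log(p/\delta)$ per target.*

*(b) If $\theta\le1$, then $k_\varepsilon(T)=O_\varepsilon(1)$. With $O_\varepsilon(\log(p/\delta))$ samples and time $p^{O_\varepsilon(1)}\log(1/\delta)$, one can find an $\varepsilon$-recovery, and also an $\varepsilon$-blanket of size at most $k_{\varepsilon/2}(T)$.*

*(c) For every $\theta$, $O_\varepsilon(p\log p+\log(1/\delta))$ samples suffice for $\varepsilon$-recovery if time is unrestricted.*

**Proof.** **(a)** With probability at least $1-\delta/2$, all statistics $\widehat D$ with $|S|<\Delta$ are accurate to within $c_04^{-R}$. Assume this event.

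*Links join nearby vertices.* A test passed at level $\ell$ has $|D|\ge c_04^{-\ell}$. By Lemma 2(b), $j$ is then within distance $K\ell$ of $S\cup\{v\}$. Each set in a family is built in at most $\Delta$ steps, so a link of length $\ell$ joins vertices at distance at most $K\ell$. Thus $C(T)$ lies in a ball of radius $KR$, and so does the union of each family. Both $C(T)$ and each family therefore have size at most $\varepsilon^{-K}$. Processing one set takes time $O(pn)$ for $n$ samples, and there are at most $\exp(\varepsilon^{-K})$ grid models on $C(T)$. This gives the time bounds.

*Strong edges become links.* For an edge $e$ of nonzero weight, put $\ell_e=\max\{1,\lceil\log_2(\beta/|J_e|)\rceil\}$. Then $\beta2^{-\ell_e}\le|J_e|\le2\beta\,2^{-\ell_e}$. Name the endpoints so that $u\in bd(v)$, and suppose $\ell_e\le R$. By Lemma 2(a), at level $\ell_e$ every set $S\subseteq bd(v)\setminus\{u\}$ in the family of $v$ is extended by another member of $bd(v)$. Starting from $\varnothing$, the search eventually adds $u$. So $e$ becomes a link of length $\ell_e$.

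*Exit paths have small weight.* It follows that every exit path from $T$ for $C(T)$ with nonzero weight has $\sum_e\ell_e>R$. If it has $s$ edges, its weight is at most $(2\beta)^s2^{-R}$. Together with (4), this gives, for every $r$,
$$w(T,C(T))\le(1+2\beta\Delta)^r2^{-R}+K\theta^r.$$
Choose $r=O(\log(1/\alpha))$ and then the constant in $R$ so that Theorem 1(a) gives error at most $\alpha/2$. Now (5) and Lemma 3 prove (a).

**(b)** By Theorem 1(c) and (5), there is $k=O_\varepsilon(1)$ such that some ball $C$ of size at most $k$ has $\|\lambda_T-\lambda_T^C\|_\infty\le\alpha/2$, and $C\setminus\{T\}$ has loss at most $\varepsilon/10$. For recovery, apply Lemma 3 to all sets of size at most $k$ that contain $T$.

For the second task, estimate $H(X_T\mid X_S)$ to within $\varepsilon/10$ for all $S\not\ni T$ with $|S|\le k$. Return a smallest $S$ whose estimate is within $0.7\varepsilon$ of the least estimate. Put $H_*=H(X_T\mid X_{V\setminus\{T\}})$. The least estimate lies in $[H_*-0.1\varepsilon,\,H_*+0.2\varepsilon]$. Hence a smallest $\varepsilon/2$-blanket qualifies, and every qualifying set has loss at most $\varepsilon$.

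**(c)** Apply Lemma 3 with $C=V$. ∎

**Remark 5.** If the graph is directed or undirected, (3) shows that $\lambda_T=\lambda_T^C$ for the ball $C$ of radius two. Theorem 4(b) therefore holds for BNs and MNs at every $\beta$. The next section shows that it fails for CGs as soon as $\theta>1$.

## 5 MARKOV BLANKET DISCOVERY BEYOND THE THRESHOLD

Throughout this section $\theta>1$. Lowering $\beta$ only shrinks the class, so we may assume that $\beta$ is rational. We describe the hard instances as systems of Boolean constraints and then realize them in $\mathcal M(\Delta,\beta)$.

A *program* has $\{0,1\}$-valued variables split into ordered blocks. Block $i$ has a *penalty* $F_i$, which is an integer polynomial of degree at most two in the variables of blocks $1,\dots,i$. Penalties are nonnegative on Boolean inputs, and every common zero of $F_1,\dots,F_{i-1}$ extends to a zero of $F_i$. At most two variables are declared *probed*. The program has *size* $N$ if $N$ bounds both the number of variables and the sum of the absolute values of all coefficients. We write $\bar b=2b-1$.

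A *gadget* is a law $\mu$ on sign vectors, together with a sign-valued function $Y$ called the *phase* and a list of coordinates called *terminals*. Given a gadget and $\gamma\in(0,1)$, the *ideal law* of a program is generated as follows.

1. For each probed variable $b$, draw an independent uniform sign $T_b$.
2. For each block $i$ in order, draw its variables, together with a sign $W_b$ for each of its probed variables, with probability proportional to
$$1[F_i=0]\prod_{b\text{ probed in block }i}(1+\gamma\bar bW_b)(1+tT_bW_b).$$
3. Independently replace each variable $b$ by a draw from $\mu$ conditioned on $Y=\bar b$. If $b$ is probed, also condition its first terminal to equal $W_b$.

The output consists of the signs $T_b$ and the vectors from step 3. Put $\omega=\gamma t$. Summing the factor in step 2 over $W_b$ gives $2(1+\omega\bar bT_b)$.

**Lemma 6.** *There is $\gamma=\gamma(\Delta,\beta)\in(0,1)$ such that, for every large $N$, there is a gadget with the following properties.*

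*(a) It has at least $N$ terminals. Given $Y=s$, their law is pointwise within a factor 2 of the law of independent signs with mean $\gamma s$.*

*(b) The ideal law of every program of size $N$ is within total variation distance $O(1/N)$ of a model $P\in\mathcal M(\Delta,\beta)$ on $N^{O(1)}$ vertices. The first block of $P$ consists of the vertices $T_b$, and its other blocks correspond to those of the program. The only edge at $T_b$ is an arrow to the first terminal of $b$.*

*(c) The gadget and $P$ can be constructed in randomized polynomial time with success probability at least $0.7$. Suppose a uniform zero of each penalty can be drawn in polynomial time, given the earlier variables. Then $P$ can be sampled to within distance $\delta+O(Ne^{-N})$ in time $\mathrm{poly}(N,1/\delta)$.*

The proof is in Appendix A.

Strengths and losses under $P$ differ from their ideal values by $o(1)$, uniformly over the sets involved. To see this, couple the two laws as $(X,X')$ and let $U$ indicate that $X\neq X'$. Since $X_T$ is binary,
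$$H(X_T\mid X_S)\le H(U)+H(X_T\mid X_S,U)\le H(U)+\Pr(U=1)\log2+H(X'_T\mid X'_S).\tag{6}$$
The same bound holds with $X$ and $X'$ exchanged.

### 5.1 No Algorithm Is Data Efficient

**Theorem 7.** *If $\theta>1$, there are $\varepsilon_0,c>0$ such that the following holds for all large $p$. No test using at most $p^c$ samples distinguishes the following cases with error probability at most $1/4$ on every $p$-vertex model in $\mathcal M(\Delta,\beta)$:*

*(i) $T'$ is neither adjacent to $T$ nor a complex-spouse of $T$, so that $T'\notin\mathbf{Mb}(T)$;*

*(ii) $\kappa(T,T')\ge\varepsilon_0$.*

*In particular, $\varepsilon_0$-recovery needs more than $p^c$ samples.*

**Proof.** Use variables $y_1,\dots,y_L,b,b',d,e$. Probe $b$ and $b'$, and call their signs $T,W$ and $T',W'$. The first block is $y$, with penalty $(\sum_ay_a-1)^2$. It selects a uniform *context* $a\in\{1,\dots,L\}$. The penalty $(b+b'-d-2e)^2$, placed in the last block, forces $d=b\oplus b'$ and $e=bb'$.

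Each context has a *rule* that fixes some of $b,b',d$. To fix a variable $z$ in context $a$, add $y_az$ or $y_a(1-z)$ to the penalty of its block. We draw the rules independently across contexts, with uniform independent fixed values, in one of two ways.

- **Null.** The blocks are $y,\{b\},\{b'\},\{d,e\}$. A rule fixes only $b$ or only $b'$, each with probability $1/2$.
- **Alternative.** The blocks are $y,\{b,b',d,e\}$. With probability $(1+\omega^2)/2$ a rule fixes only $d$. Otherwise it fixes both $b$ and $b'$.

All these programs have a common size $N=\Theta(L^2)$. We apply Lemma 6 to all of them with the same gadget.

*The null satisfies (i).* The only vertex adjacent to $T$ is its child $W$. The only vertex adjacent to $T'$ is its child $W'$. These children lie in different blocks.

*The alternative satisfies (ii).* Under the ideal law, the coordinates other than $T,T'$ determine the program variables and $W,W'$, and they carry no further information about $(T,T')$. Condition on them, in a context whose rule fixes $d$. This rule fixes $s=\bar b\bar b'$, so the normalizer in step 2 is proportional to $1+\omega^2sTT'$. The conditional law of $(T,T')$ is therefore proportional to
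$$\frac{(1+tTW)(1+tT'W')}{1+\omega^2sTT'}.$$
None of these eight laws is a product law, so each has mutual information at least some $\kappa_0=\kappa_0(\Delta,\beta)>0$. With probability $1-o(1)$, at least a third of the rules fix $d$. In that case (6) gives $\kappa(T,T')\ge\kappa_0/4=:\varepsilon_0$ under $P$.

*The averaged ideal laws of one sample coincide.* Put $\xi=T\bar b$ and $\xi'=T'\bar b'$. Given $T,T'$ and the context, the law of $(b,b')$ averaged over a null rule is
$$\tfrac12\cdot\tfrac14(1+\omega\xi')+\tfrac12\cdot\tfrac14(1+\omega\xi)=\tfrac14\Big(1+\frac\omega2(\xi+\xi')\Big).\tag{7}$$
Averaged over the rules that fix $d$, it is
$$\frac{(1+\omega\xi)(1+\omega\xi')}{4(1+\omega^2\xi\xi')}=\tfrac14\Big(1+\frac{\omega}{1+\omega^2}(\xi+\xi')\Big),$$
because $\xi+\xi'=0$ unless $\xi\xi'=1$. Averaged over the rules that fix both $b$ and $b'$, it is $1/4$. Mixing these two laws with probabilities $(1+\omega^2)/2$ and $(1-\omega^2)/2$ gives exactly (7). Given the context and $T,T',b,b'$, the rest of an ideal sample has the same law in every program.

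*Many samples.* Among $n\le L^{1/3}$ ideal samples, the contexts are distinct with probability at least $1-n^2/L$. Given distinct contexts, the rules used are independent, so the two averaged laws of the data are identical. For the actual models, these laws are thus within distance $n^2/L+O(n/N)=o(1)$. The two average error probabilities of any test then sum to at least $1-o(1)$.

The models have $L^{O(1)}$ vertices. Adding isolated vertices gives the statement for all large $p$. ∎

### 5.2 Small Blankets Are Hard to Find

**Theorem 8.** *If $\theta>1$, there are $\varepsilon_0,c>0$ such that the following hold for every fixed $\varepsilon\le\varepsilon_0$.*

*(a) For all large $p$, some $p$-vertex model in $\mathcal M(\Delta,\beta)$ has $k_\varepsilon(T)\ge p^c$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds, with probability at least $3/4$ on every model in $\mathcal M(\Delta,\beta)$, an $\varepsilon$-blanket of size at most $p^{c/\log\log p}\,k_{\varepsilon/2}(T)$. This holds even if the algorithm receives the graph and the parameters as well as samples.*

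**Proof.** An instance of the binary nearest codeword problem is a system $Ax=a$ of $q$ equations over $\mathbb F_2$. Let OPT be the least Hamming weight of $a+Ax$. For some $c_1>0$, it is NP-hard to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}>kq^{c_1/\log\log q}$ (Dinur et al., 2003, strengthening Arora et al., 1997). We may assume $\mathrm{OPT}\ge1$.

We may also assume that each unknown occurs in at most $d_0$ equations, for an absolute constant $d_0$. Following Papadimitriou and Yannakakis (1991), give each occurrence its own copy of the unknown. Add equalities between the copies along a bounded-degree multigraph in which every set of at most half the vertices has at least as many outgoing edges as vertices. Resetting the copies to their majority value never increases the number of violated equations. So OPT is unchanged, and the size grows polynomially.

*First block.* Take $y\in\{0,1\}^q$. For each column $j$ of $A$, add the penalty $(\sum_{i:A_{ij}=1}y_i-2z_j)^2$, where the integer $z_j$ is written in binary with new variables. Then $y$ is uniform on $\{A^\top y=0\}$, and each digit is a function of at most $d_0$ coordinates of $y$.

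Put $s=\langle a,y\rangle\bmod2$. If some $a+Ax$ is supported in a set $U$, then $y_U$ determines $s$. Otherwise, by linear algebra, $s$ is uniform and independent of $y_U$.

*Second block.* Take a probed variable $b$ with signs $T,W$, a variable $v_i$ for each $i$ with $a_i=1$, and a binary integer $z$ with $\lceil\log_2(q+1)\rceil$ digits. Use the penalty
$$\sum_{i:a_i=1}\big(by_i-2bv_i-2y_iv_i+3v_i\big)+\Big(\sum_iv_i-b-2z\Big)^2 .$$
Each term of the first sum is nonnegative and vanishes exactly when $v_i=by_i$. There is always exactly one zero with $b=0$, in which the whole block is zero. There is exactly one zero with $b=1$ if $s=1$, and none if $s=0$. The program has size $N=\mathrm{poly}(q)$, and under its ideal law
$$\Pr(b,W\mid T,y)=\frac{1[b\le s]\,(1+\gamma\bar bW)(1+tTW)}{2Z(T,s)},\qquad Z(T,0)=1-\omega T,\quad Z(T,1)=2.\tag{8}$$
Thus $T$ depends on the other coordinates only through $(W,s)$. When $b=0$, the normalizer still depends on $s$, but the second block records nothing about it.

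*Small sets have positive loss.* Suppose $d_0|S|<\mathrm{OPT}$. The first-block variables whose gadgets meet $S$ are determined by $y_U$ for some $U$ with $|U|<\mathrm{OPT}$. Let $\mathcal O$ consist of $y_U$, $W$ and all second-block variables. The vector $X_S$ is generated from $\mathcal O$ with independent randomness, so the ideal loss of $S$ is at least $I(T;s\mid\mathcal O)$.

The vector $y_U$ is independent of $(T,s,b,W)$, and the second block vanishes when $b=0$. Hence
$$I(T;s\mid\mathcal O)\ge\Pr(b=0)\,I(T;s\mid W,b=0)=:2\varepsilon_0 .$$
By (8), this number depends only on $\Delta$ and $\beta$. It is positive because $Z(T,s)$ does not factorize.

*A sparse solution gives a small blanket.* Let $S$ contain $W$ and $\lceil K\log N\rceil$ terminals from the gadget of each $y_i$ in the support of an optimal $a+Ax$. By Lemma 6(a), majority votes recover these $y_i$, and hence $s$, with error probability $o(1)$. By Fano's inequality, the ideal loss of $S$ is $I(T;s\mid X_S)\le H(s\mid X_S)=o(1)$.

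By (6), for large $N$ the actual model satisfies
$$\mathrm{OPT}/d_0\le k_\varepsilon(T)\le k_{\varepsilon/2}(T)\le K\,\mathrm{OPT}\log N.\tag{9}$$

For (a), take $A=0$ and $a=(1,\dots,1)$, so that $\mathrm{OPT}=q$, and add isolated vertices as needed.

For (b), note that uniform zeros of the first penalty can be drawn by Gaussian elimination, and that the second has at most two explicit zeros. Lemma 6(c) therefore supplies any polynomial number of samples with total error $o(1)$. Run the supposed algorithm, and accept if its output has size at most $Kp^{c/\log\log p}k\log N$. For small enough $c$, (9) shows that this decides the gap problem with probability at least $0.7\cdot0.75-o(1)>0.52$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 6 DISCUSSION AND CONCLUSION

For bounded-degree Ising CG models, correct, scalable and data efficient Markov blanket discovery without faithfulness is possible exactly when $(\Delta-1)\tanh\beta\le1$. For small fixed $\varepsilon$, three quantities change at this point:

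| | $\theta\le1$ | $\theta>1$ |
|---|---|---|
| Samples for $\varepsilon$-recovery | $O(\log p)$ | $p^{\Theta(1)}$ |
| Worst-case size of a smallest $\varepsilon$-blanket | $O(1)$ | $p^{\Theta(1)}$ |
| Finding an $\varepsilon$-blanket of size at most $k_{\varepsilon/2}(T)$ | polynomial time | NP-hard (randomized reductions) |

Assuming generic parameters does not remove the sample lower bound. Case (i) of Theorem 7 depends only on the graph, and the rest of the proof survives sufficiently small perturbations of the parameters. The hard models contain weak edges, but the dependence to be detected has constant strength. By Remark 5, weak edges cannot hide such a dependence in a sparse BN or MN.

Our results are worst-case statements about binary pairwise models, and we have not evaluated GFS experimentally. We have not determined the exact exponent of the sample complexity above the threshold, or whether $\varepsilon$-recovery there is computationally hard once enough samples are available. It also remains open whether the fit phase can be made polynomial in $1/\varepsilon$, and whether nearly quadratic time is possible at $\theta=1$.

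## Appendix A: Proof of Lemma 6

We use two published results.

**Fact A** (Cai et al., 2016, Definitions 6–7 and Lemma 9). *If $\theta>1$, there are efficiently approximable constants $-1<\gamma_-<\gamma_+<1$ with the following property. Given $M$ and $\eta>0$, one can draw in time $\mathrm{poly}(M,1/\eta)$ a bipartite graph of maximum degree at most $\Delta$, with $M$ terminals of degree at most $\Delta-1$. Let $\mu$ be its Ising model with zero fields and all weights $-\beta$. With probability at least $3/4$, the law of the terminals is pointwise within a factor $e^{\pm\eta}$ of $\frac12(Q_++Q_-)$. Here $Q_\pm$ is the law of independent signs with mean $\gamma_\pm$.*

This is the case of their lemma with both edge activities $e^{-2\beta}$ and vertex activity 1. Their non-uniqueness condition $e^{-2\beta}<(\Delta-2)/\Delta$ is equivalent to $\theta>1$. We keep only their positive terminals and sum over their two phases.

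**Fact B** (Randall and Wilson, 1999). *An Ising model with zero fields and equal positive weights can be sampled to within total variation distance $\delta$ in time polynomial in its size and $1/\delta$.*

**The gadget.** The law $\mu$ is invariant under flipping all signs. Letting $M$ grow in Fact A and considering the average of the terminals shows that $\gamma_+=-\gamma_-=:\gamma$.

Apply Fact A with accuracy $\eta/2$ and $M+M'$ terminals, where $M'$ is odd. Define $Y$ as the majority of the last $M'$ terminals, and from now on call only the first $M$ terminals. By symmetry, $Y$ is uniform. Under $Q_s$, the majority differs from $s$ with probability at most $e^{-\gamma^2M'/2}$. On the first $M$ coordinates, $Q_{-s}/Q_s\le((1+\gamma)/(1-\gamma))^M$. A choice $M'=O(M+\log(1/\eta))$ therefore gives
$$e^{-\eta}Q_s(z)\le\mu(\text{terminals}=z\mid Y=s)\le e^{\eta}Q_s(z).\tag{10}$$
Take $\eta=N^{-2}$ and $M=(N+1)N^{14}$. This proves (a).

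Flipping one side of the bipartition makes all weights positive, so Fact B samples $\mu$. A global flip, applied when needed, then samples $\mu$ conditioned on either phase.

**The model.** Give each program variable a copy of the gadget, and identify the variable's sign with the phase of that copy. For each probed variable, add a root $T_b$ with zero field and an arrow of weight $\beta$ to the first terminal $W_b$.

Write $-N^2F_i$ as a multilinear polynomial in the signs of the variables. The absolute values of its coefficients sum to at most $N^3$. Discard the terms that contain no variable of block $i$. A *bundle* is a set of $N^{14}$ previously unused terminals of one gadget.

- For a term $J\bar b\bar b'$, match a bundle of $b$ to a bundle of $b'$ by edges of weight $J/(\gamma^2N^{14})$. The edges are undirected if both variables are in block $i$. Otherwise they point into block $i$.
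- For a term $h\bar b$, put the field $h/(\gamma N^{14})$ on each terminal of a bundle of $b$.

Each gadget needs at most $N$ bundles, and each terminal receives at most one new edge. For large $N$, the result is a model $P\in\mathcal M(\Delta,\beta)$ with the stated blocks and $N^{O(1)}$ vertices.

**One block.** Call a configuration of the blocks before $i$ *good* if its phases make the earlier penalties vanish and every bundle average is within $N^{-6}$ of $\gamma$ times the phase of its gadget. Fix a good configuration.

Let $\Phi$ be the energy of the new matchings and fields of block $i$, minus the retained polynomial terms evaluated at the phases. Let $\mu^\otimes$ be the product of the gadget laws in the block. The conditional law of the block under $P$ is proportional to
$$\mu^{\otimes}(z)\,e^{-N^2F_i+\Phi(z)}\prod_b(1+tT_bW_b),\tag{11}$$
where the product is over the probed variables of the block. Under $\mu^\otimes$, the phases are uniform.

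Fix any phases for the block. By (10), the law of its terminals under $\mu^\otimes$ is then within a factor $e^{N\eta}\le2$ of a product law. Under that product law, $\Phi$ is a constant plus a sum of independent terms, one for each new edge or field. The squares of the bounds on these terms sum to at most $N^6/(\gamma^4N^{14})$.

Undirected matchings and fields have exactly their intended means. By goodness, the mean of a directed matching is off by at most $|J|N^{-6}/\gamma$. Hence $|\mathbb E\Phi|=O(N^{-3})$. This remains true if the weights use a rational approximation of $\gamma$ to within $N^{-6}$, which can be computed in polynomial time with failure probability $o(1)$. Hoeffding's inequality now gives
$$\mu^\otimes\big(|\Phi|>N^{-2}\ \big|\ \text{phases}\big)\le e^{-\Omega(N^4)}.$$

Since $|\Phi|=O(N^3)$ everywhere, this event contributes $O(e^{-N})$ to the conditional expectation of $e^{|\Phi|}$. Up to a common factor, each assignment of phases thus has total weight $\Theta(e^{-N^2F_i})$ in (11). At least one assignment has $F_i=0$. Those with $F_i\ge1$ have total weight $O(2^Ne^{-N^2})$.

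Let $\pi$ be the law that picks a uniform zero of $F_i$ and then draws the gadgets independently given these phases. Let $\bar\Phi$ be $\Phi$ clipped to $[-N^{-2},N^{-2}]$. We have shown that (11) is within total variation distance $O(e^{-N})$ of the law proportional to
$$\pi(z)\,e^{\bar\Phi(z)}\prod_b(1+tT_bW_b).\tag{12}$$
The density of (12) with respect to $\pi$ is bounded above and below by positive constants. By (10) and Hoeffding's inequality, a draw from (12) keeps the configuration good except with probability $O(N^2e^{-N^2/2})$.

**All blocks.** By (10) applied to the terminals $W_b$, the ideal conditional law of block $i$ has density $e^{O(N^{-2})}$ with respect to (12). Coupling the at most $N$ blocks in order gives total distance $O(1/N)$. This proves (b).

To sample (12), draw from $\pi$ and accept with probability $e^{\bar\Phi-1}\prod_b\frac12(1+tT_bW_b)$. This probability is computable in polynomial time and is bounded below by a constant. Allow $O(\log(N/\delta))$ trials per block, and sample each gadget to accuracy $(\delta/N)^K$. Doing this block by block gives total error at most $\delta+O(Ne^{-N})$. This proves (c). ∎
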